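# Classes of Analytic Feedforward Neural Networks and the Depth Cost of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study the boolean depth needed to evaluate a neural network accurately. Our networks have real weights and analytic activation functions, and a parameter $K$ controls the fan-in, the steepness and the cost of evaluating one neuron. Standard sigmoid networks with fan-in at most $K$ and total absolute weight at most $2^K$ per neuron are examples. We show that such a network of depth $h$ can be evaluated to $N$ bits by a non-uniform circuit of polynomial size and depth $O(h\log K+\log N(\log^*N)^2)$. Accuracy is therefore paid for once, rather than at every layer. Suppose that the size and $K$ are polynomial, that $h\log K=O(\log^k n)$, and that the outputs stay $2^{-\mathrm{poly}(n)}$ away from the threshold. Then these networks compute exactly $NC_k$ if $k\ge2$, and exactly the arithmetic class $PNC_1$ if $k=1$. For almost every threshold the upper bounds hold in exact real arithmetic, with no separation assumed. For a prescribed threshold they can fail if the accuracy is superpolynomial, or if arbitrary monotone activation functions are allowed.*

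**Keywords**—Neural networks, Circuit complexity, Sigmoid, Accuracy, Fan-in, Arithmetic circuits, Circuit depth.

## 1. INTRODUCTION

A neural network of depth $h$ and bounded fan-in appears to be a parallel algorithm with running time $O(h)$. Its wires carry real numbers, however. A digital implementation needs boolean depth of order $\log N$ even to add two $N$-bit numbers in ordinary binary, so evaluating one layer after another takes depth of order $h\log N$. This suggests that accurate real values might let a network do in a given depth what a boolean circuit cannot.

Shawe-Taylor, Anthony, and Kern (1992) studied this possibility. Their class $NN_k$ is defined by networks with arbitrary monotone activation functions, at most logarithmically many bits of accuracy, and restricted fan-in $\Delta$ satisfying $h\log\Delta=O(\log^k n)$. They proved that $NC_k\subseteq NN_k\subseteq AC_k$. They also asked whether some restriction on fan-in makes the power of a network independent of its accuracy, as happens for threshold networks.

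Later simulations mostly concern constant depth. Maass, Schnitger, and Sontag (1991) treat sigmoid networks with polynomial weights and inverse polynomial separation, and Maass (1997) treats piecewise polynomial activations. Reif and Tate (1992) evaluate analytic functions to polynomially many bits by threshold circuits of constant depth, and Chiang (2025) does the same for transformers. Applied to a deep network of bounded fan-in, this last approach loses a logarithmic factor at each layer, and gives $NC_{k+1}$ in place of $NC_k$.

More is known when the gates only add and multiply. The method of Jung (1985) reduces the factor lost at each layer to an iterated logarithm. His bound is still the best known for exact evaluation of arithmetic circuits of logarithmic depth (see Merrill, Jiang, Li, Lin, & Sabharwal, 2026). On-line arithmetic (Trivedi & Ercegovac, 1977) overlaps successive operations, but takes a number of steps linear in $N$.

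We show that for analytic networks no factor need be lost at each layer. Section 2 defines *$K$-regular* networks. They include all standard sigmoid networks of fan-in $\Delta\ge2$ with real weights of magnitude at most $2^{\mathrm{poly}(\Delta)}$, and for these $\log K=O(\log\Delta)$. This range of weights suffices to represent every threshold neuron (Raghavan, 1988). Our main result, Theorem 5.1, evaluates a $K$-regular network to $N$ bits by a non-uniform circuit of polynomial size and depth

$$O\big(h\log K+\log N\,(\log^*N)^2\big).$$

The network need not be contracting: it may amplify errors at every layer.

Let $AN_k[N]$ be the class computed by regular networks with polynomial size, polynomial $K$ and $h\log K=O(\log^kn)$, whose outputs are separated from the threshold by $2^{-N}$. We deduce that

$$AN_k[2]=AN_k[\mathrm{poly}]=NC_k\quad(k\ge2),$$

$$AN_1[2]=AN_1\big[2n^{1/(\log^*n)^2}\big]=NC_1,\qquad AN_1[\mathrm{poly}]=PNC_1 .$$

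For regular networks and $k\ge2$, this answers the question of Shawe-Taylor et al. positively over the whole polynomial range of accuracy. For $k=1$, a positive answer over that range is equivalent to the open equality $PNC_1=NC_1$. We also show that the polynomial range cannot be extended, and that the answer is negative for arbitrary monotone activation functions.

The proof uses several known ideas. Doubling the accuracy by linearization is Newton's method (see Brent, 1976). Running correction levels concurrently, each a little behind the last, is used for differential equations by Christlieb, Macdonald, and Ong (2010). The recursive use of Chinese remaindering is due to Jung. We add three things:

- an expansion in which the nonlinear work along every path depends on the gain in accuracy, and not on the number of layers;
- a weighted form of Jung's recursion, whose overhead falls only on that nonlinear work;
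- a schedule in which accurate values at earlier layers continually repair rough values at later ones.

Section 2 contains the definitions. Section 3 gives the easy inclusions and the weighted recursion. Section 4 converts a network into a boolean circuit, and Section 5 derives the complexity results. Section 6 discusses what remains open.

## 2. DEFINITIONS

Logarithms are to base 2. We write $\log^*x$ for the least $r\ge1$ such that $r$ applications of $\log$ bring $x$ to at most 1.

### 2.1. Networks

A *neural network* is a directed acyclic graph in which each node $v$ has a value $y_v$. The input nodes hold variables or the constants 0 and 1. Every other node is a *neuron*. It has real weights with $\sum_u|w_{vu}|\le1$ and an activation function $\phi_v:[-1,1]\to\mathbb R$, and it computes

$$z_v=\sum_u w_{vu}y_u,\qquad y_v=\phi_v(z_v).$$

The normalization of the weights loses nothing, since a neuron with activation $\sigma$, total absolute weight $W$ and bias $\theta$ is obtained by taking $\phi_v(z)=\sigma(Wz+\theta)$. An input is *admissible* if all the $y_v$ lie in $[-1,1]$. For sigmoid networks every input with entries in $[-1,1]$ is admissible. We write $s$ for the number of nodes and $h\ge1$ for the depth.

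An *$m$-bit number* is a multiple of $2^{-m}$ in $[-1,1]$, written as a sign and a binary magnitude. It is an *$m$-bit approximation* to $y\in[-1,1]$ if it lies within $2^{-m}$ of $y$. If $|y'-y|\le2^{-m-1}$, then the $m$-bit number nearest to $y'$ is such an approximation.

Fix a constant $c$, and let $K\ge2$ be an integer. A network is *$K$-regular* if each of its neurons has the following properties.

- **(R1)** Its fan-in is at most $K$.
- **(R2)** Its activation $\phi$ extends to a holomorphic function of modulus at most $2^K$ on the complex points at distance less than $2^{-K}$ from $[-1,1]$.
- **(R3)** For every $m\ge K$, some boolean circuit of depth at most $c\log m$ maps each $m$-bit number $z$ to a binary fraction of $O(m)$ digits within $2^{-m}$ of $\phi(z)$.

Different neurons may have different activations, and these need not be monotone. Implied constants below may depend on $c$. Cauchy's estimates give

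$$|\phi^{(\nu)}(z)|\le \nu!\,2^{K(\nu+1)}\qquad\text{for }z\in[-1,1],\tag{1}$$

$$|\phi'(z)|\le2^{2K+1}\le 2^{3K}\qquad\text{within distance }2^{-K-1}\text{ of }[-1,1].\tag{2}$$

### 2.2. Complexity

Boolean circuits have NOT gates and binary AND and OR gates. All circuit families and classes are non-uniform. The class $NC_k$ consists of the functions with circuits of polynomial size and depth $O(\log^kn)$.

A network with a designated output node *computes $f$ with accuracy $N$* if all boolean inputs are admissible and there is a threshold $\theta$ such that the output is at least $\theta+2^{-N}$ when $f=1$, and at most $\theta-2^{-N}$ when $f=0$. By (2), such a network still computes $f$ when all its weights and values are rounded to $N+O(Kh)$ bits.

The class $AN_k[N(n)]$ consists of the functions computed with accuracy $N(n)$ by families of $K(n)$-regular networks, with a common constant $c$, such that $s$ and $K$ are polynomially bounded and $h\log K=O(\log^kn)$. The union over all polynomials $N$ is $AN_k[\mathrm{poly}]$.

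### 2.3. Arithmetic Circuits

An *arithmetic circuit* has binary gates $+$, $-$ and $\times$, and one output. A function $f$ lies in $PNC_1$ if there are arithmetic circuits of depth $O(\log n)$ on the inputs $x_1,\dots,x_n,0,1$ whose output is positive exactly when $f(x)=1$ (Caussinus, McKenzie, Thérien, & Vollmer, 1998). This class contains $NC_1$ and is contained in non-uniform logarithmic space (Chiu, Davida, & Litow, 2001).

A *$(D,I)$-circuit* is an arithmetic circuit with some wires *marked*, in such a way that:

- every product gate has at least one marked incoming wire;
- every path has at most $D$ wires, of which at most $I$ are marked.

The parameter $I$ is a relative of the skew depth used by Fournier, Limaye, Malod, Srinivasan, and Tavenas (2023).

## 3. PRELIMINARY RESULTS

We use three standard facts.

- **(F1)** The sum and the product of $m$ integers of $m$ bits can be computed in depth $O(\log m)$. So can the comparison, quotient and remainder of two such integers (Beame, Cook, & Hoover, 1986).
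- **(F2)** For $X\ge32$, an integer of absolute value at most $2^{X/2}$ can be converted to, and recovered from, its residues modulo the odd primes below $X$ in depth $O(\log X)$. This follows from (F1) and the Chinese remainder theorem, since the product of these primes exceeds $2^{X/2+1}$.
- **(F3)** A circuit of depth $D$ needs at most $2^{D+1}$ nodes per output.

We begin by checking that familiar neurons are regular. From now on $\sigma(u)=1/(1+e^{-u})$.

**PROPOSITION 3.1.** *Conditions (R2) and (R3) hold, with an absolute constant $c$, for:*

*(a) every $\phi$ which is real on $[-1,1]$, and holomorphic with modulus at most $2^K$ at distances less than $1/K$ from $[-1,1]$;*

*(b) every $\phi(z)=\sigma(Wz+\theta)$ with $0\le W\le2^K$ and $\theta$ real.*

*Proof.* (a) Condition (R2) is immediate. The leading $O(\log K)$ digits of $z$ select one of $O(K)$ centres in $[-1,1]$, at distance at most $1/(2K)$ from $z$. The $\nu$-th term of the Taylor series about this centre has modulus at most $2^{K-\nu}$. Hence $O(m)$ terms suffice, with coefficients stored to $\mathrm{poly}(m)$ digits. We look up the coefficients and apply (F1).

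(b) On the region in (R2) we have $|\mathrm{Im}(Wz+\theta)|<1$. So $e^{-Wz-\theta}$ has positive real part, and $|\phi|\le1$.

For (R3), let $M$ be the least power of two which is at least $m+2$. Compute $Wz+\theta$ to within $2^{-m}$ and clip it to $[-M,M]$. (If $|\theta|>2^K+M$, the clipped value is a constant.) This changes the value of $\sigma$ by at most $2^{-m-2}+e^{-M}\le2^{-m-1}$. Now apply (a) to $t\mapsto\sigma(Mt)$, with $M$ in place of $K$. ■

Next come the easy inclusions.

**PROPOSITION 3.2.** *We have $NC_k\subseteq AN_k[2]$ and $PNC_1\subseteq AN_1[\mathrm{poly}]$. Fan-in 2 and increasing activations suffice, and the first inclusion uses only standard sigmoid neurons.*

*Proof.* Replace AND, OR and NOT by $\sigma(12x+12y-18)$, $\sigma(12x+12y-6)$ and $\sigma(6-12x)$. If the arguments are within $0.1$ of boolean values, the result is within $0.1$ of the correct value. The threshold $1/2$ gives the first inclusion.

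For the second, we use the identity and $\psi(z)=z/2+z^2/4$. Both are increasing maps of $[-1,1]$ into itself, and both satisfy Proposition 3.1(a) with $K=2$. We have

$$\frac{\psi(z)+\psi(-z)}2=\frac{z^2}4,\qquad \frac12\left[\frac14\Big(\frac{x+y}2\Big)^2-\frac14\Big(\frac{x-y}2\Big)^2\right]=\frac{xy}8,$$

so three layers compute $xy/8$.

Arrange an arithmetic circuit of depth $D=O(\log n)$ in levels. Represent a value $F$ at level $t$ by $\rho_tF$, where $\rho_0=1$ and $\rho_{t+1}=\rho_t^2/8$. Products use the three layers above, while sums and differences use the weights $\pm\rho_t/8$. The output is $\rho_D=8^{1-2^D}$ times an integer, so the threshold $\rho_D/2$ gives polynomial accuracy. ■

The next result is the weighted form of Jung's recursion. His method pays a constant per arithmetic step at each level of the recursion. We arrange that the payments for unmarked wires form a convergent series.

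**PROPOSITION 3.3.** *Let $q<2^\beta$ be prime. A $(D,I)$-circuit can be evaluated modulo $q$ in boolean depth $O(D+I(\log^*\beta)^2+\beta)$.*

*Proof.* A *labelling* of an arithmetic circuit gives each node $g$ two non-negative integers $d(g)$ and $i(g)$, subject to two rules. Along every wire, $d$ increases and $i$ does not decrease. At every product gate, $i$ increases along at least one incoming wire. A $(D,I)$-circuit has a labelling with $d\le D$ and $i\le I$: take the greatest numbers of wires and of marked wires on paths ending at $g$.

Put $\beta_1=32$, $B_r=\beta_r/4$ and $\beta_{r+1}=2^{B_r}$. Then $B_{r+1}\ge4B_r$ and $B_r\ge r+2$. We regard depth as time, and construct numbers $a_r,b_r,e_r$ with the following property.

> $(C_r)$ For each labelled circuit and each prime $q<2^{\beta_r}$, there is a boolean circuit computing the residues of all the gates. For any $t_0$, if the residue of each input $p$ is supplied by time $t_0+a_rd(p)+b_ri(p)$, then the residue of each gate $g$ is ready by time $t_0+a_rd(g)+b_ri(g)+e_r$.

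For $r=1$ each gate is a table of bounded size. We take $a_1$ constant and $b_1=e_1=0$.

Assume $(C_r)$, and let $q<2^{\beta_{r+1}}$. Write $B=B_r$ and $t=2^r$, and define

$$\Phi(g)=d(g)/t+(r+1)\,i(g).$$

Block $j$ consists of the gates with $jB\le\Phi(g)<(j+1)B$. It is a labelled circuit whose inputs are original inputs or gates of earlier blocks. We feed it the residues of these inputs as integers in $[0,q)$, evaluate it over the integers, and reduce the results modulo $q$.

*The integers in a block are short.* Let $\lambda(g)=\log\max(1,|\text{value of }g|)$ in this evaluation. We claim that each gate of block $j$ satisfies

$$\lambda(g)\le U(g):=2t\,\beta_{r+1}\,2^{\Phi(g)-jB}.$$

Let $p$ be a predecessor of $g$. If $p$ is an input of the block, then $\lambda(p)\le\beta_{r+1}\le U(g)/(2t)$. If $p$ is a gate of the block, then by induction

$$\lambda(p)\le2^{-1/t}U(g)\le\Big(1-\frac1{2t}\Big)U(g).$$

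If in addition $i(p)<i(g)$, then $\lambda(p)\le2^{-r-1}U(g)=U(g)/(2t)$.

Thus every predecessor has $\lambda\le(1-1/(2t))U(g)$, and at a product gate one of them has $\lambda\le U(g)/(2t)$. This proves the claim for products. A sum or difference adds at most 1 to the larger $\lambda$, and $1\le U(g)/(2t)$, so the claim holds there too.

It follows that $\lambda(g)\le2^{r+1+2B}\le2^{4B-1}$. By (F2) with $X=2^{4B}=2^{\beta_r}$, we may evaluate the block modulo all the odd primes below $2^{\beta_r}$ in parallel, using $(C_r)$. Converting an input, recovering a value and reducing it modulo $q$ take total depth at most $c_0B$, for an absolute constant $c_0$.

*Timing.* Put $E=e_r+c_0B$ and

$$a_{r+1}=a_r+\frac{E}{tB},\qquad b_{r+1}=b_r+\frac{(r+1)E}{B},\qquad e_{r+1}=2E .$$

Write $L(g)=t_0+a_rd(g)+b_ri(g)$. The hypothesis of $(C_{r+1})$ says that each original input $p$ is supplied by time $L(p)+E\Phi(p)/B$.

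We show by induction on $j$ that each gate $g$ of block $j$ is ready by time $L(g)+(j+2)E$. Every input $p$ of the block is ready by time $L(p)+(j+1)E$. For an original input this holds because $\Phi(p)<(j+1)B$, and for a gate of an earlier block it holds by induction. The conversions and $(C_r)$ then add at most $E$, as required. Since $j\le\Phi(g)/B$, the gate is ready by time $L(g)+E\Phi(g)/B+2E$. This is $(C_{r+1})$.

*The constants.* By induction $e_r\le c_0B_r$, since this inequality gives $e_{r+1}\le4c_0B_r\le c_0B_{r+1}$. Hence $E/B\le2c_0$ at every level. It follows that $a_r\le a_1+2c_0$ and $b_r=O(r^2)$.

Choose the least $r$ with $\beta_r\ge\beta$. Then $r=O(\log^*\beta)$. Either $r=1$ and $e_r=0$, or $e_r\le c_0\beta_{r-1}<c_0\beta$. The result follows. ■

**PROPOSITION 3.4.** *Suppose that the inputs of a $(D,I)$-circuit are multiples of $2^{-P}$ of absolute value at most $2^P$, where $P\ge2$. Put $\Lambda=D+\log P$. Then the output can be computed exactly in boolean depth $O(\Lambda+I(\log^*\Lambda)^2)$.*

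*Proof.* By induction on depth, the output is a multiple of $2^{-P2^D}$ of absolute value at most $2^{P2^D}$. Multiplying it by $2^{P2^D}$ gives an integer to which (F2) applies with $X=P2^{D+5}$. The primes involved have $O(\Lambda)$ bits, and 2 is invertible modulo each of them. We reduce the inputs modulo each prime, apply Proposition 3.3, multiply by $2^{P2^D}$, and recover the integer. ■

## 4. NETWORK CONVERSION

Throughout this section the network is $K$-regular and its input is admissible. By inserting identity neurons we may assume that the network has layers $0,\dots,h$, each reading only from the one before. This multiplies the size by at most $h+1$.

We proceed in three steps. First we express the improvement of rough values, over a window of consecutive layers, as an arithmetic circuit with few marks on each path. We then make this circuit boolean. Finally we run many such windows concurrently.

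### 4.1. Converting to an Arithmetic Circuit

Take $d+1$ consecutive layers, where $d\ge1$, and renumber them $0,\dots,d$. Let $m\ge12Kd$. Suppose that we have:

- real numbers $\hat y_u$ for layer 0, with $|\hat y_u-y_u|\le\xi\le2^{-m}$;
- reference points $z_v^{[0]}\in[-1,1]$ for layers $1,\dots,d$, with $|z_v^{[0]}-z_v|\le2^{1-m}$.

**PROPOSITION 4.1.** *For each $I\ge1$ and each neuron of layer $d$, there is an $(O(d\log K+I),O(I))$-circuit which gives the value of the neuron with error at most*

$$2^{3Kd}\xi+2^{-2^{I-1}m}.$$

*The circuit depends only on the graph and on $I$. Its inputs are the weights, the $\hat y_u$, the $z_v^{[0]}$, and derivatives $\phi_v^{(\nu)}(z_v^{[0]})$ with $\nu<2^{I+1}$, divided by fixed positive integers not exceeding $\nu!$.*

*Proof.* Let $\hat z_v$ and $\hat y_v$ be the values obtained by running the window exactly from the $\hat y_u$, using the extended activations. By (2) and induction, in layer $\ell\ge1$ we have

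$$|\hat z_v-z_v|\le2^{3K(\ell-1)}\xi,\qquad|\hat y_v-y_v|\le2^{3K\ell}\xi.\tag{3}$$

These errors are at most $2^{-9K}$, so (2) applies at each step. Put $\eta_\ell=2^{2-m+5K\ell}$. For $\ell\le d$ we have $\eta_\ell\le2^{-m/2}\le2^{-6K}$.

*Construction.* We define approximations $y_v^{[i]}$ for $1\le i\le I$. In layer 0 let $y_u^{[i]}=\hat y_u$. For a neuron $v$ in a later layer let

$$z_v^{[i]}=\sum_uw_{vu}y_u^{[i]}.$$

Now fix $v$ and $i$, and omit the subscript $v$. Let $T\ge1$ be least with $2^{T-1}\ge i$. Put $g_0=0$ and $g_t=\min(2^{t-1},i)$, so that $1=g_1<\dots<g_T=i$. Define

$$\delta_t=z^{[i-g_{t-1}]}-z^{[i-g_t]}\qquad(1\le t\le T).$$

Then $z^{[i]}=z^{[0]}+\delta_1+\dots+\delta_T$. The Taylor expansion about $z^{[0]}$, whose convergence we check below, is

$$\phi(z^{[i]})=\sum_{\alpha\in\mathbb N^T}c_\alpha\,\delta_1^{\alpha_1}\cdots\delta_T^{\alpha_T},\qquad c_\alpha=\frac{\phi^{(|\alpha|)}(z^{[0]})}{\alpha_1!\cdots\alpha_T!},\tag{4}$$

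where $|\alpha|=\alpha_1+\dots+\alpha_T$. Let $y^{[i]}$ be the sum of the terms in which $\alpha_t<2^{g_t}$ for every $t$. These terms have $|\alpha|<2^{i+1}$.

*Error.* We prove by induction on $\ell\ge1$ that, in layer $\ell$,

$$|z^{[i]}-\hat z|\le\eta_{\ell-1}^{2^i}\quad(0\le i\le I),\qquad|y^{[i]}-\hat y|\le\eta_\ell^{2^i}\quad(1\le i\le I).\tag{5}$$

For $i=0$ the first bound follows from (3) and the choice of the reference points. For $i\ge1$ it follows from the second bound in the previous layer, which is trivial in layer 0.

To prove the second bound, put $\varepsilon=\eta_{\ell-1}$ and $A=2^{K+3}$, so that $A\varepsilon\le1$. Put $\rho_t=2A^{-2^{i-g_t}}$. The first bound gives

$$|\delta_t|\le2\varepsilon^{2^{i-g_t}}=\rho_t\,(A\varepsilon)^{2^{i-g_t}}.$$

The $g_t$ are distinct, so $\sum_t\rho_t\le4/A=2^{-K-1}$. By (1) and the multinomial theorem,

$$\sum_\alpha|c_\alpha|\,\rho_1^{\alpha_1}\cdots\rho_T^{\alpha_T}\le\sum_{\nu\ge0}2^{K(\nu+1)}2^{-(K+1)\nu}=2^{K+1}.$$

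In particular (4) is valid and converges absolutely. An omitted term has $\alpha_t\ge2^{g_t}$ for some $t$, and so carries a factor of at most $(A\varepsilon)^{2^i}$. The omitted terms therefore contribute at most $2^{K+1}(A\varepsilon)^{2^i}$.

Both $z^{[i]}$ and $\hat z$ lie within $2^{-K-1}$ of $[-1,1]$. Hence (2) gives $|\phi(z^{[i]})-\hat y|\le2^{2K+1}\varepsilon^{2^i}$. Adding the two errors and using $A^2\le2^{5K}$, we obtain

$$|y^{[i]}-\hat y|\le2^{K+2}(A\varepsilon)^{2^i}\le(A^2\varepsilon)^{2^i}\le\eta_\ell^{2^i}.$$

This proves (5). By (3) and (5), the value $y^{[I]}$ in layer $d$ has the stated error.

*Depth and marks.* We evaluate the truncated sum by nesting. Start with $P_{\alpha_1\dots\alpha_T}=c_\alpha$, and for $t=T,\dots,1$ form

$$P_{\alpha_1\dots\alpha_{t-1}}=\sum_{\alpha_t<2^{g_t}}P_{\alpha_1\dots\alpha_t}\,\delta_t^{\alpha_t}.$$

With balanced trees, stage $t$ has depth $O(g_t)$. The last stage is $y^{[i]}=P_0+P_1\delta_1$. Each weighted sum $z_v^{[i]}$ has depth $O(\log K)$.

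Mark every wire entering a product gate, with two exceptions: the wire carrying $\delta_1$ into $P_1\delta_1$, and the wire carrying $y_u^{[i]}$ into $w_{vu}y_u^{[i]}$.

The value $z^{[i]}$ affects $y^{[i]}$ only through $\delta_1$, along three unmarked wires. For $t\ge1$, the value $z^{[i-g_t]}$ enters only through $\delta_t$ and, if $t<T$, through $\delta_{t+1}$. Since the $g_t$ grow geometrically and $g_{t+1}\le2g_t$, its paths to $y^{[i]}$ have length $O(g_t)$. Paths from a coefficient $c_\alpha$ to $y^{[i]}$ have length $O(i)$.

Consequently, a path which crosses one layer and raises the superscript by $g\ge0$ uses $O(\log K+g)$ wires, of which $O(g)$ are marked. In particular none is marked when $g=0$. The superscript never falls, so the rises along a whole path sum to at most $I$. An initial segment from a weight or a coefficient adds $O(\log K+I)$ wires and $O(I)$ marks. The proposition follows. ■

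### 4.2. Converting to a Boolean Circuit

We keep the same numbering of the window.

**PROPOSITION 4.2.** *Let $p\ge m\ge12Kd$ and $\Lambda=d\log K+\log p$. Suppose that we are given $m$-bit approximations to the values in layers $0,\dots,d-1$, and $(p+4Kd)$-bit approximations to those in layer 0. Then a $p$-bit approximation to any value in layer $d$ can be computed in depth*

$$O\Big(\Lambda+\big(1+\log(p/m)\big)(\log^*\Lambda)^2\Big).$$

*Moreover, the value is given to within $2^{-p-1}$ by an arithmetic circuit of depth $O(\Lambda)$. The inputs of that circuit are binary fractions of $2^{O(\Lambda)}$ digits, computable from the given data in boolean depth $O(\Lambda)$.*

*Proof.* To obtain $z_v^{[0]}$, form the weighted sum of the $m$-bit approximations, with weights rounded to $m+\lceil\log K\rceil$ places, and clip it to $[-1,1]$. The error is at most $2^{1-m}$.

Apply Proposition 4.1 with $\xi=2^{-p-4Kd}$ and $I=\lceil\log(p/m)\rceil+2$. The resulting circuit has depth $D=O(\Lambda)$ and error at most $2^{-p-2}+2^{-p-3}$.

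We must replace its real inputs by binary fractions. By (1), all the inputs have absolute value at most $2^{P_0}$, where $P_0=2^{O(\Lambda)}$. The circuit computes a polynomial of degree at most $2^D$ whose coefficients have absolute sum at most $2^{2^D}$. Changing each input by at most $2^{-P}$ therefore changes the output by at most

$$2^{-P}\,2^D\,2^{2^D}\,(2^{P_0}+1)^{2^D}.$$

This is at most $2^{-p-3}$ for a suitable $P=2^{O(\Lambda)}$. We also take $P>P_0$, and large enough that the $\hat y_u$ and $z_v^{[0]}$ are multiples of $2^{-P}$. The rounded weights are constants of the boolean circuit.

It remains to compute the derivatives at $z=z_v^{[0]}$. Let $\tau=\pm2^{-Q}$, with the sign chosen so that $z+\nu\tau\in[-1,1]$. By the mean value theorem for finite differences,

$$\tau^{-\nu}\sum_{j=0}^\nu(-1)^{\nu-j}\binom\nu j\phi(z+j\tau)=\phi^{(\nu)}(\zeta)$$

for some $\zeta$ between $z$ and $z+\nu\tau$. By (1), this differs from $\phi^{(\nu)}(z)$ by at most $\nu2^{-Q}(\nu+1)!\,2^{K(\nu+2)}$. Since $\nu=O(p)$, some $Q=2^{O(\Lambda)}$ makes the difference at most $2^{-P-2}$.

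It now suffices to evaluate $\phi$ to within $2^{-(Q+1)\nu-P-2}$, form the finite difference, divide by the fixed integer, and round to $P$ places. By (R3) and (F1), this takes depth $O(\Lambda)$.

The total error of the arithmetic circuit is at most $2^{-p-1}$. We evaluate it by Proposition 3.4 and round to $p$ bits. ■

### 4.3. Overlapping the Windows

Proposition 4.2 needs rough values inside the window and accurate values at its base. We supply both by working at many accuracies at once. Rough computations run ahead. They would soon be spoiled by the growth of errors, so each one starts from a more accurate computation a few layers behind.

The inputs to the network are assumed to be given exactly, as binary fractions.

**PROPOSITION 4.3.** *For $M\ge12Kh$, there is a circuit of size $\mathrm{poly}(s,M)$ and depth $O(h\log K+\log M(\log^*M)^2)$ which computes $M$-bit approximations to all the values of the network.*

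*Proof.* Put $\gamma=(\log^*M)^2$, and define

$$\mu_0=2\lceil\log K\rceil+16,\qquad\mu_{j+1}=\mu_j+\lceil\mu_j/\gamma\rceil,\qquad m_j=2^{\mu_j},\qquad d_j=\lceil\mu_j/\mu_0\rceil .$$

Let $J\ge1$ be least with $m_J\ge M$, and write $S_j=\mu_0+\dots+\mu_j$. Since $(1+1/\gamma)\mu_j\le\mu_{j+1}\le2\mu_j$, we have

$$\mu_J=O(\log M),\qquad S_J\le(\gamma+1)\mu_J.\tag{6}$$

Also $2^{\mu_j/2}\ge\max(256K,\mu_j)$, which gives

$$m_j\ge24K\mu_j\ge12Kd_{j+1}\ge12Kd_j.\tag{7}$$

Put $p(\ell,j)=m_j$ for $j<J$, and $p(\ell,J)=m_J+4K(h-\ell)\le2m_J$. *Task $(\ell,j)$* is to compute $p(\ell,j)$-bit approximations to all the values in layer $\ell$. The tasks $(0,j)$ are done at time 0 by truncating the inputs.

For $\ell\ge1$, let $d=\min(d_j,\ell)$ and $j^+=\min(j+1,J)$. We apply Proposition 4.2 to layers $\ell-d,\dots,\ell$, with $p=p(\ell,j)$ and $m=m_{\max(j-1,0)}$. By (7), $m\ge12Kd$. The data come from the following tasks, rounded to fewer bits where necessary.

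- The accurate values come from task $(\ell-d,j^+)$. They have at least $p+4Kd$ bits. For $j<J$ this follows from $m_{j+1}\ge2m_j$ and (7). For $j=J$ it follows from the definition of $p(\ell,J)$.
- If $j\ge1$, the rough values come from the tasks $(\ell',j-1)$ with $\ell-d\le\ell'<\ell$. If $j=0$ then $d=1$, and we obtain them by rounding the accurate values.

*Cost of a task.* Since $d\log K\le d_j\mu_0\le2\mu_j$, we have $\Lambda=O(\mu_j)$. We also have $\log(p/m)\le\mu_j/\gamma+2$. The quantity $(\log^*\Lambda)^2$ is both $O(\gamma)$ and $O(\mu_j)$. Each task at level $j$ therefore has depth at most $c_1\mu_j$, for a constant $c_1$. By (F3) and (6), its size is $\mathrm{poly}(M)$ per neuron. The whole circuit thus has size $\mathrm{poly}(s,M)$.

*Timing.* We show by induction on $\ell$ that task $(\ell,j)$ is finished by time

$$T(\ell,j)=3c_1\mu_0\ell+c_1S_j.$$

It is enough that its data be ready by time $T(\ell,j)-c_1\mu_j$. For the rough values, we have $T(\ell',j-1)\le T(\ell,j)-c_1\mu_j$. The accurate values are ready at time 0 if $d=\ell$. Otherwise $d=d_j$, and

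$$T(\ell-d_j,j^+)\le T(\ell,j)-3c_1\mu_j+2c_1\mu_j=T(\ell,j)-c_1\mu_j .$$

All tasks are therefore finished by time $T(h,J)$. By (6), this is $O(h\log K+\gamma\log M)$. ■

## 5. COMPLEXITY RESULTS

We can now state the main theorem.

**THEOREM 5.1.** *Let a $K$-regular network have $s$ nodes and depth $h$, and let $N\ge2$ be an integer. There is a boolean circuit of size $\mathrm{poly}(s,K,N)$ and depth*

$$O\big(h\log K+\log N\,(\log^*N)^2\big)$$

*which, given an admissible input in binary, computes $(N+12Kh)$-bit approximations to all the values of the network.*

*Proof.* Let $M=N+12Kh$ and $R=\max(N,h)$.

If $R\le K$, then $M\le13K^2$. We compute one layer at a time, using Proposition 4.2 for layer $\ell$ with $d=1$ and $m=p=M+4K(h-\ell)$. Each layer has depth $O(\log K)$ and size $\mathrm{poly}(K)$ per neuron.

If $R>K$, then $M\le13R^2$, and so

$$\log M(\log^*M)^2=O\big(\log R(\log^*R)^2\big)=O\big(h+\log N(\log^*N)^2\big).$$

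Proposition 4.3 now gives the result. ■

The terms $h\log K$ and $\log N$ are both necessary in general. A tree of neurons can depend on $K^h$ inputs, and the sign of $(x-y)/2$, when this is computed to $N$ bits, depends on $\Omega(N)$ input digits. Removing the remaining factor $(\log^*N)^2$ would prove $PNC_1=NC_1$, by Proposition 3.2.

The theorem also applies to every arithmetic circuit whose values stay in $[-1,1]$. Indeed, the product construction of Proposition 3.2 and the activations $2z$ and $8z$ turn such a circuit of depth $h$ into a 4-regular network of depth $O(h)$. For these computations the iterated logarithm in Jung's method no longer multiplies $h$.

**THEOREM 5.2.** *Let $N(n)\ge2$.*

*(a) If $k\ge2$ and $N$ is polynomially bounded, then $AN_k[N]=NC_k$.*

*(b) If $\log N=O(\log n/(\log^*n)^2)$, then $AN_1[N]=NC_1$.*

*(c) $AN_1[\mathrm{poly}]=PNC_1$.*

*Parts (a) and (b) remain true if only the standard sigmoid neurons of Proposition 3.1(b) are allowed.*

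*Proof.* Proposition 3.2 gives the inclusions from right to left. For the converses in (a) and (b), apply Theorem 5.1 with $\lceil N\rceil$, and compare the output with the threshold rounded to $\lceil N\rceil+2$ places. The size is polynomial. The depth is $O(\log^kn+\log N(\log^*N)^2)$, which is $O(\log^kn)$ in both cases.

For (c), first apply Theorem 5.1 with 2 in place of $N$. This gives $m$-bit approximations to all the values of the layered network in depth $O(\log n)$, where $m=2+12Kh$.

Now use the last part of Proposition 4.2, with $d=h$ and $p=\max(m,\lceil N\rceil+1)$. The boolean inputs supply layer 0 exactly, and $\Lambda=O(\log n)$. The output is therefore given to within $2^{-N-2}$ by an arithmetic circuit of depth $O(\log n)$. The inputs of this circuit have polynomially many digits, each of which is an $NC_1$ function of $x$.

These digits can be computed arithmetically, using $1-x$ for NOT, a product for AND, and De Morgan's law for OR. They can be assembled into integers in further depth $O(\log n)$. Represent each fraction by a numerator and a positive denominator, which multiplies the depth by a constant. Finally, subtract the rounded threshold. The resulting numerator is positive exactly when $f(x)=1$. ■

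We next remove the assumption of separation, at the price of excluding a negligible set of thresholds.

**THEOREM 5.3.** *Fix a family of regular networks which satisfies the bounds on $s$, $K$ and $h$ in the definition of $AN_k$, and for which all boolean inputs are admissible. Let $f_\theta(x)=1$ when the exact real output on $x$ exceeds $\theta$, and $f_\theta(x)=0$ otherwise. For all $\theta$ outside a set of Hausdorff dimension zero, $f_\theta$ lies in $NC_k$ if $k\ge2$, and in $PNC_1$ if $k=1$.*

*Proof.* Let $E_n$ be the set of points within $2^{-n^2}$ of an output on $\{0,1\}^n$. It is a union of at most $2^n$ intervals of length $2^{1-n^2}$. For every $a>0$ the series $\sum_n2^n2^{a(1-n^2)}$ converges. Hence the points lying in infinitely many $E_n$ form a set of dimension zero.

For any other $\theta$, the family computes $f_\theta$ with accuracy $n^2$ for all large $n$. Theorem 5.2 applies, and the finitely many remaining lengths are handled by tables. ■

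Finally we show that restrictions on the accuracy and on the activations are both needed. The device of hiding a function in the low digits of a monotone gate is of the kind used by Rosenbloom (1997).

**THEOREM 5.4.** *(a) If $N(n)\ge2$ is not polynomially bounded, then $AN_1[N]$ contains a function with no circuits of polynomial size. Fan-in 2 and increasing polynomial activations suffice.*

*(b) If arbitrary increasing activations are allowed, then every boolean function of $n$ variables is computed with fan-in 2, size $O(n)$, depth $O(\log n)$ and accuracy $n+4$.*

*Proof.* Let $f$ depend on $\ell\le n$ variables. A balanced binary tree of weighted averages, rescaled at the root, computes $z=\sum_{i\le\ell}2^{-i}x_i$. Let $\pi$ be a function taking the value $2f(x)-1$ at each of these $2^\ell$ points, and put $\phi(z)=z/2+\varepsilon\pi(z)$. Two further neurons compute

$$\phi(z)/2-z/4=\pm\varepsilon/2,$$

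and the sign gives $f$.

For (b), take $\ell=n$ and $\varepsilon=2^{-n-3}$. Let $\pi$ be the piecewise linear interpolant, constant beyond the extreme points. The slopes of $\varepsilon\pi$ are at most $1/4$ in absolute value, so $\phi$ is increasing.

For (a), let $\pi$ be the Lagrange interpolant. On the disc $|z|\le2$ its modulus is at most $2^\ell(3\cdot2^\ell)^{2^\ell-1}\le2^{(\ell+2)2^\ell}$. Take $\varepsilon=2^{-(\ell+2)2^\ell-2}$. Then $|\varepsilon\pi|\le1/4$ on the disc, and Cauchy's estimate gives $|\varepsilon\pi'|\le1/4$ on $[-1,1]$. So $\phi$ is an increasing map of $[-1,1]$ into itself, and the network is 2-regular by Proposition 3.1(a). Its accuracy is $(\ell+2)2^\ell+3$.

Choose the largest $\ell\le n$ for which this is at most $N(n)$, and use $f=x_1$ if there is no such $\ell\ge1$. Then $\ell/\log n$ is unbounded. By Shannon's counting bound (see Wegener, 1987), some function of $\ell$ variables needs $\Omega(2^\ell/\ell)$ gates, and this is not polynomially bounded in $n$. ■

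## 6. CONCLUSIONS

For regular networks, depth and accuracy contribute separately to the cost of a boolean implementation. Each layer costs $O(\log K)$, which is the order of depth needed just to gather $K$ signals. The accuracy costs a single term close to $\log N$. This supports the view of Shawe-Taylor et al. (1992) that the power of a network lies in its fan-in, provided that the neurons are analytic and of limited steepness. Theorem 5.4(b) shows that monotonicity alone is not enough.

We have not shown that $NN_k=NC_k$. That class allows irregular activations, and networks which exploit their own rounding errors. Activations with corners, such as the rectified linear unit, also lie outside our argument, because a rough value need not reveal on which side of a corner the true value falls.

The case of a prescribed threshold with no separation remains open for the standard sigmoid. Li, Reichman, Williams, and Wu (2026) point out that it is unclear whether unrestricted sigmoid networks even have circuits of polynomial size. For the regular families of Theorem 5.3, any such difficulty is confined to a set of thresholds of dimension zero. By Theorem 5.4(a), an argument which covers those thresholds must use more about the sigmoid than its regularity.
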